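# A short proof that UMD spaces are UMD-learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Meza Lopez's regret bound for Unified Mirror Descent directly from the definition of a UMD space. One martingale transform gives finite cotype, and the maximal variation of bounded martingales gives the regularizer. No structure theory, renorming or weak compactness is used.

The main theorem of [Mez] (Theorem 6 there) says that every closed convex symmetric bounded subset of a UMD space carries a regularizer with which Unified Mirror Descent has sublinear regret. Its proof imports the non-trivial type and finite cotype of UMD spaces [HvNVW16], Pisier's renorming theorem [Pis75], and the uniform convexity of powers of the new norm [BGHV09]. The shortest route we know in the literature replaces the last two by Pisier's martingale functional [Pis75; Wen05], or by its dual form [SST11; GSJ24]. That route still needs a non-trivial exponent, which is the deep input. The exponent comes from structure theory: the Maurey–Pisier theorem [MP76], superreflexivity [Pis75], or stable type [HLN16].

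Our main simplification replaces this theory by a geometric series and one application of the UMD inequality (Lemma 4). The conclusion of that lemma appears, with unspecified universal constants, as Lemma 32 of [HLN16]. We have not found the present proof in the literature. Its scalar martingale is of the kind Burkholder used to show that his constants are sharp [Bur84], and the link between cotype and heavy-tailed weights goes back to [MP76].

A smaller simplification concerns the regularizer. We keep Pisier's gluing of martingales but confine them to a ball, which removes the terminal term from his functional. Related ideas are the maximal variation of [MZ77] and the functions built from trees in [Enf72; GR21]. The closing regret computation is the standard one [Nes09; JKM20], and we give it in full.

## 1 Adversarial bandits in Banach spaces

Let $\mathcal B\neq\{0\}$ be a real Banach space with dual $(\mathcal B^*,\|\cdot\|_*)$, and let $\mathcal X\subseteq\mathcal B$ be nonempty, closed, convex and bounded. In round $t$ the learner plays $x_t\in\mathcal X$, and the adversary then reveals a convex cost $\ell_t$. As in [Mez], the whole cost is observed, despite the word *bandit*. The regret is

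$$R_n=\sup_{x\in\mathcal X}\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(x)\big).$$

Write $cvx$ for the convex 1-Lipschitz costs and $\mathcal V_n(\mathcal X,cvx)$ for the minimax regret against them. The problem is *learnable* if this value is $o(n)$. Unless stated otherwise, costs are linear: $\ell_t=\langle\xi_t,\cdot\rangle$ with $\xi_t\in\mathcal B^*$.

## 2 Preliminaries

Throughout, $p\in(1,2]$ and $q\in[2,\infty)$ satisfy $1/p+1/q=1$.

### 2.1 Regularizers

**Definition 1 (Regularizer).** An *$\mathcal X$-regularizer* is a convex lower semicontinuous function $h:\mathcal B\to\mathbb R\cup\{\infty\}$ with $\operatorname{cl}\operatorname{dom}h=\mathcal X$ whose conjugate $h^*(\theta)=\sup_x\{\langle\theta,x\rangle-h(x)\}$ is finite on $\mathcal B^*$.

### 2.2 Unconditional Martingale Difference spaces

We write $\|f\|_{L_s}=(\mathbb E\|f\|^s)^{1/s}$, and $(\epsilon_k)$ denotes independent uniform signs.

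**Definition 2 (Type and cotype).** A space has *type $p$*, respectively *cotype $q$*, with constant $c$ if all its finite sequences $(v_k)$ satisfy

$$\Big\|\sum_k\epsilon_kv_k\Big\|_{L_p}\le c\Big(\sum_k\|v_k\|^p\Big)^{1/p},\quad\text{respectively}\quad\Big(\sum_k\|v_k\|^q\Big)^{1/q}\le c\,\Big\|\sum_k\epsilon_kv_k\Big\|_{L_q}.$$

**Definition 3 (UMD space).** $\mathcal B$ is *UMD* if for each $s\in(1,\infty)$ there is $\beta_s\in[1,\infty)$ such that

$$\Big\|\sum_j\pm d_j\Big\|_{L_s}\le\beta_s\Big\|\sum_jd_j\Big\|_{L_s}$$

for every finite $\mathcal B$-valued martingale difference sequence $(d_j)$ in $L_s$ and every fixed choice of signs.

## 3 Unified Mirror Descent

The following scheme is due to [JKM20] and was carried over to Banach spaces in [Mez].

**Definition 4 (UMD iterates).** Given an $\mathcal X$-regularizer $h$ and a sequence $\zeta=(\zeta_t)$ in $\mathcal B^*$, we call $(x_t,\theta_t)_{t\ge1}$ a $\mathrm{UMD}(h,\zeta)$ *sequence* if for all $t$

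(i) $x_t=\nabla h^*(\theta_t)$;

(ii) $\langle\theta_{t+1}-\theta_t+\zeta_t,\,x-x_{t+1}\rangle\ge0$ for every $x\in\mathcal X$.

When $h^*$ is differentiable, such sequences exist from any $\theta_1$. One example is Dual Averaging, $\theta_{t+1}=\theta_t-\zeta_t$.

**Definition 5 (Bregman divergence).** For $\theta\in\partial h(y)$, put $D_h(x,y;\theta)=h(x)-h(y)-\langle\theta,x-y\rangle$.

## 4 Main results

**Theorem 1** (Theorem 6 in [Mez]). *Let $\mathcal B$ be a UMD space and $\mathcal X$ a nonempty closed convex subset of $\{\|x\|\le r\}$, where $r>0$. Then $\mathcal B$ has finite cotype. Let $q\in[2,\infty)$ be any of its cotype exponents, with constant $c$, and let $p=q/(q-1)$.*

*There is an $\mathcal X$-regularizer $h$, with $h^*$ Fréchet differentiable on $\mathcal B^*$, such that for all $\eta>0$, all $(\xi_t)$ in $\mathcal B^*$ and all $n\geq 1$, every $\mathrm{UMD}(h,(\eta\xi_t))$ sequence satisfies*

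$$R_n\le\frac D\eta+\frac{\eta^{p-1}}p\sum_{t=1}^n\|\xi_t\|_*^p,\tag{1}$$

*where $D=\sup_{x\in\mathcal X}D_h(x,x_1;\theta_1)$ is finite. If $\theta_1=0$, then $D\le K/q$ with $K=(3rc\beta_q)^q$.*

The norm in (1) is dual to the given norm of $\mathcal B$, and $\mathcal X$ need not be symmetric.

**Corollary 2.** *In this setting, suppose $\|\xi_t\|_*^p\le M$ for all $t$, with $M>0$. Taking $\theta_1=0$ and $\eta=(K/(Mn))^{1/p}$ gives*

$$R_n\le3rc\beta_q\,(Mn)^{1/p}.$$

*Unified Mirror Descent therefore learns $(\mathcal X,cvx)$, and*

$$\mathcal V_n(\mathcal X,cvx)\le18\,r\,\beta_{4\beta_2}\;n^{1-1/(4\beta_2)}.$$

In [Mez], $p$ is described as the type of the space, while the proof there uses the conjugate of a cotype exponent, as we do. The next proposition, which is not used in the proof of Theorem 1, shows that this reading loses nothing.

**Proposition 3.** *Let $\mathcal X$ be the unit ball of a Banach space $\mathcal B$ and let $p\in(1,2]$. Suppose there is a finite constant $D$ such that, for each $\eta>0$, some online algorithm satisfies (1) for all $n$ and all $(\xi_t)$. Then $\mathcal B^*$ has type $p$ and $\mathcal B$ has cotype $q$.*

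Thus Theorem 1 covers every $p\in(1,2]$ for which its conclusion can hold with finite $D$. The relevant type is that of $\mathcal B^*$, where the costs lie. It cannot be that of $\mathcal B$: the UMD space $\ell_4$ has type 2, but its unit vectors show that it does not have cotype 2.

### 4.1 Proofs of results

**Lemma 4.** *A UMD space has cotype $q=4\beta_2$ with constant $6$.*

*Proof.* Take nonzero vectors $v_1,\dots,v_N$ with $\sum_k\|v_k\|^q=1$. Since $q\ge2$, it suffices to show that $S:=\|\sum_k\epsilon_kv_k\|_{L_2}\ge1/6$.

Let $\sigma_{k,j}$, for $k\le N$ and $j\ge0$, be further independent uniform signs. Put $\tau_k=\min\{j:\sigma_{k,j}=-1\}$, so that $\mathbb P(\tau_k\ge j)=2^{-j}$. Define

$$G(z)=\sum_k\epsilon_kz^{\tau_k}v_k,\qquad\rho=2^{1/q},\qquad A=\|G(\rho)\|_{L_2}.$$

We have $\rho\le1+1/q\le5/4<\sqrt2$, so $A$ is finite. Also $\|G(-\rho)\|_{L_2}=A$, because the $\epsilon_k$ absorb the signs $(-1)^{\tau_k}$. We show that $1/2\le A\le3S$.

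*Lower bound.* Averaging over the $\epsilon$'s alone gives $\rho^{\tau_k}v_k=\mathbb E_\epsilon[\epsilon_kG(\rho)]$. By Jensen's inequality, $A^2\ge\mathbb E\max_k\|\rho^{\tau_k}v_k\|^2$. The events

$$\{\|\rho^{\tau_k}v_k\|\ge1\}=\{2^{\tau_k}\ge\|v_k\|^{-q}\}$$

are independent and have probabilities at least $\|v_k\|^q/2$. Hence

$$A^2\ge1-\prod_k\big(1-\tfrac12\|v_k\|^q\big)\ge1-e^{-1/2}>\tfrac14.$$

*Upper bound.* The event $\{\tau_k\ge j\}$ depends only on the $\sigma_{k,i}$ with $i<j$. So

$$d_j=\sum_k\epsilon_k\,\sigma_{k,j}\,\mathbf 1_{\{\tau_k\ge j\}}\,v_k,\qquad j\ge0,$$

is a martingale difference sequence, and $\|d_j\|_{L_2}\le2^{-j/2}\sum_k\|v_k\|$. The series $F(z)=\sum_{j\ge0}z^jd_j$ therefore converges in $L_2$ for $z=\pm\rho$. The UMD inequality with alternating signs, applied to the partial sums, gives

$$\|F(\rho)\|_{L_2}\le\beta_2\|F(-\rho)\|_{L_2}.$$

The coefficient of $\epsilon_kv_k$ in $F(z)$ is $\sum_{j<\tau_k}z^j-z^{\tau_k}$. Summing the geometric series,

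$$(z-1)F(z)=(2-z)G(z)-G(1).$$

Use this identity at $z=\rho$ and at $z=-\rho$, together with $(\rho-1)\beta_2\le1/4$:

$$\tfrac34A-S\;\le\;(\rho-1)\|F(\rho)\|_{L_2}\;\le\;\tfrac14\|F(-\rho)\|_{L_2}\;\le\;\frac{(2+\rho)A+S}{4(1+\rho)}\;\le\;\frac{3A+S}8.$$

This rearranges to $A\le3S$. ∎

*Proof of Theorem 1.* Lemma 4 gives finite cotype. Fix $q$ and $c$ as in the statement.

*Step 1: the regularizer.* Let $U=\{\|x\|\le2r\}$. For $x\in U$ define

$$V(x)=\sup\sum_{k=1}^N\mathbb E\|df_k\|^q,\qquad df_k=f_k-f_{k-1}.$$

The supremum runs over all $N$ and all $U$-valued martingales $(f_k)_{k=0}^N$ on finite probability spaces with $f_0=x$. Apply cotype pointwise, and then the UMD inequality for each choice of signs:

$$\sum_k\mathbb E\|df_k\|^q\le c^q\,\mathbb E_\epsilon\mathbb E\Big\|\sum_k\epsilon_k\,df_k\Big\|^q\le(c\beta_q)^q\,\mathbb E\|f_N-x\|^q.$$

So $0\le V<\infty$ on $U$, and $V\le K$ on $\mathcal X$.

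Let $x,y\in U$ and $\lambda\in(0,1)$. A martingale started at $(1-\lambda)x+\lambda y$ may jump to $y$ with probability $\lambda$ and to $x$ otherwise. It may then follow any admissible martingale from the point reached, the shorter of the two being padded with zero steps. The jump to $y$ has length $(1-\lambda)\|y-x\|$, so

$$V\big((1-\lambda)x+\lambda y\big)\ge(1-\lambda)V(x)+\lambda V(y)+\lambda(1-\lambda)^q\|y-x\|^q.\tag{2}$$

It follows that $V$ is Lipschitz on $\mathcal X$. Indeed, for distinct $x,y\in\mathcal X$, the point $w=y+r(y-x)/\|y-x\|$ lies in $U$, and $y=(1-\lambda)x+\lambda w$ with $\lambda=\|y-x\|/(r+\|y-x\|)$. Then (2) gives $V(x)-V(y)\le\lambda V(x)\le K\|y-x\|/r$.

Set $h=-V/q$ on $\mathcal X$ and $h=\infty$ elsewhere. This function is convex, lower semicontinuous and bounded on the bounded set $\mathcal X$, so it is an $\mathcal X$-regularizer. By (2), for $x,y\in\operatorname{dom}h$,

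$$h\big((1-\lambda)x+\lambda y\big)\le(1-\lambda)h(x)+\lambda h(y)-\frac{\lambda(1-\lambda)^q}q\|y-x\|^q.\tag{3}$$

Both claims about $D$ follow from $-K/q\le h\le0$ on $\mathcal X$.

*Step 2: the conjugate.* Fix $\theta\in\mathcal B^*$. The function $g=h-\langle\theta,\cdot\rangle+h^*(\theta)$ is lower semicontinuous, has infimum $0$ and satisfies (3). Taking $\lambda=1/2$ gives

$$\|y-x\|^q\le2^qq\,\big(g(x)+g(y)\big).$$

A minimizing sequence for $g$ is therefore Cauchy, and its limit $x_\theta$ has $g(x_\theta)=0$. Now apply (3) to $g$ with $x=x_\theta$, divide by $\lambda$ and let $\lambda\to0$. This yields $g(y)\ge\|y-x_\theta\|^q/q$. For every $\varphi\in\mathcal B^*$, Young's inequality then gives

$$0\le h^*(\theta+\varphi)-h^*(\theta)-\langle\varphi,x_\theta\rangle=\sup_y\big\{\langle\varphi,y-x_\theta\rangle-g(y)\big\}\le\frac{\|\varphi\|_*^p}p.\tag{4}$$

Since $p>1$, $h^*$ is Fréchet differentiable and $\nabla h^*(\theta)=x_\theta$.

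*Step 3: the regret.* Fix $x\in\mathcal X$ and put $D_t=D_h(x,x_t;\theta_t)$. As $x_t=x_{\theta_t}$, we have $D_t=h(x)+h^*(\theta_t)-\langle\theta_t,x\rangle\ge0$. Using in turn Definition 4(ii), the definition of $h^*$, and (4),

$$\begin{aligned}
D_{t+1}&\le h(x)-h(x_{t+1})-\langle\theta_t-\eta\xi_t,\,x-x_{t+1}\rangle\\
&\le h(x)+h^*(\theta_t-\eta\xi_t)-\langle\theta_t-\eta\xi_t,\,x\rangle\\
&\le D_t-\eta\langle\xi_t,\,x_t-x\rangle+\frac{\eta^p}p\|\xi_t\|_*^p.
\end{aligned}$$

Sum over $t\le n$, discard $D_{n+1}\ge0$, divide by $\eta$ and take the supremum over $x$. This is (1). ∎

**Remark 1.** Steps 2 and 3 use only that $h$ is a regularizer satisfying (3). So (1) also holds for every regularizer that is $q$-uniformly convex in the sense of [Mez], where $\lambda(1-\lambda)^q$ is replaced by the larger $\lambda(1-\lambda)$.

*Proof of Corollary 2.* For the given $\eta$, the right side of (1) is at most

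$$\frac K{q\eta}+\frac K{p\eta}=K^{1/q}(Mn)^{1/p}.$$

A cost $\ell_t\in cvx$ has the convex 1-Lipschitz extension $\inf_{y\in\mathcal X}\{\ell_t(y)+\|\cdot-y\|\}$ to $\mathcal B$. By Hahn–Banach it has a subgradient $\xi_t$ at $x_t$ with $\|\xi_t\|_*\le1$. Since $\ell_t(x_t)-\ell_t(x)\le\langle\xi_t,x_t-x\rangle$, running the algorithm on these subgradients gives the same bound with $M=1$. Finally, take $q=4\beta_2$ and $c=6$ from Lemma 4. ∎

**Remark 2.** Corollary 7 of [Mez] takes $\eta=(pD/(Mn))^{1/p}$ and states the bound $(pMnD)^{1/p}$. For that $\eta$, (1) gives $2D^{1/q}(Mn/p)^{1/p}$. The two agree when $p=2$, and for $p<2$ the latter is smaller once $D$ is large. Multiplying $h$ by a large constant preserves (3) and makes $D$ large, unless $\mathcal X$ is a point. So that form of the bound is recovered as well.

*Proof of Proposition 3.* Fix $\varphi_1,\dots,\varphi_n\in\mathcal B^*$ and, as in the usual lower bound, play $\xi_t=\epsilon_t\varphi_t$. The move $x_t$ is independent of $\epsilon_t$, so $\mathbb ER_n=\mathbb E\|\sum_t\epsilon_t\varphi_t\|_*$. Optimizing $\eta$ in (1) gives

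$$\Big\|\sum_t\epsilon_t\varphi_t\Big\|_{L_1}\le(qD)^{1/q}\Big(\sum_t\|\varphi_t\|_*^p\Big)^{1/p}.$$

Kahane's inequality [Kah85] says that, in any Banach space, the $L_p$ norm of a Rademacher sum is at most its $L_1$ norm times a constant depending only on $p$. Hence $\mathcal B^*$ has type $p$, say with constant $c$.

Given $v_1,\dots,v_n\in\mathcal B$, choose $\varphi_t$ with $\langle\varphi_t,v_t\rangle=\|v_t\|^q=\|\varphi_t\|_*^p$. By Hölder's inequality, $s=\sum_t\|v_t\|^q$ satisfies

$$s=\mathbb E\Big\langle\sum_t\epsilon_t\varphi_t,\sum_t\epsilon_tv_t\Big\rangle\le c\,s^{1/p}\Big\|\sum_t\epsilon_tv_t\Big\|_{L_q},$$

which is cotype $q$. ∎

## 5 Conclusion

The main theorem of [Mez] follows from two uses of the UMD inequality. Alternating signs produce a finite exponent, and random signs bound the regularizer. The rest is elementary convexity and the completeness of $\mathcal B$. The separate converse statements of [Mez], Theorems 8 and 9, are not treated here.

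### 5.1 Future work

We did not optimize the factor 4 in Lemma 4, and one may ask for its best value. The regularizer is also a supremum over all martingales in a ball, so it is not efficiently computable as written. In finite dimensions it would be natural to approximate it by dynamic programming and compare the cost with that of the algorithm in [GSJ24].

## References

[BGHV09] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc. **137** (2009), 1081–1091.

[Bur84] D. L. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab. **12** (1984), 647–702.

[Enf72] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. **13** (1972), 281–288.

[GR21] G. Grelier and M. Raja, *On uniformly convex functions*, arXiv:2102.03086.

[GSJ24] K. Gatmiry, J. Schneider, and S. Jegelka, *Computing optimal regularizers for online linear optimization*, arXiv:2410.17336.

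[HLN16] T. Hytönen, S. Li, and A. Naor, *Quantitative affine approximation for UMD targets*, Discrete Analysis (2016), arXiv:1510.00276.

[HvNVW16] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, 2016.

[JKM20] A. Juditsky, J. Kwon, and É. Moulines, *Unifying mirror descent and dual averaging*, arXiv:1910.13742.

[Kah85] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[Mez] I. Meza Lopez, *Bandits and online optimization in infinite spaces. UMD spaces are UMD-learnable*, preprint.

[MP76] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.

[MZ77] J.-F. Mertens and S. Zamir, *The maximal variation of a bounded martingale*, Israel J. Math. **27** (1977), 252–276.

[Nes09] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program. **120** (2009), 221–259.

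[Pis75] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[SST11] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, arXiv:1107.4080.

[Wen05] J. Wenzel, *Strong martingale type and uniform smoothness*, J. Convex Anal. **12** (2005), 159–171.
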